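\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\begin{trivlist}
\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\square$\end{trivlist}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A sharp comparison of the worst-case recovery errors of the
noise-aware $\ell_q$ and $\ell_1$ models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter determines how much worse the noise-aware $\ell_q$ $(0<q<1)$ model can be than the $\ell_1$ model on the same dictionary. For a dictionary with unit columns, let $K_q$ be the largest error of a global solution, relative to the noise tolerance, over all $N$-sparse signals and all noise within that tolerance. We prove that $K_q\le 2K_1+\frac{4q}{1-q}K_1^3$, and that $K_q\le 2K_1+\frac{20q}{1-q}K_1^2$ when the mutual coherence is below $1/(2N-1)$. Explicit dictionaries with a suitable $N$ attain both bounds up to absolute constants once $K_1$ is large in terms of $q$. For each prescribed $N\ge4$ we find the optimal relation up to constants depending only on $q$. The loss can occur even when the parameter $\gamma$ of Dong, Yang and Dai exceeds $2$ for every global solution. Their comparison in favor of the $\ell_q$ model therefore does not extend to the actual errors on the full coherence range.
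\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$ be a dictionary whose columns $A_1,\dots,A_n$ have unit $\ell_2$ norm, a normalization kept throughout. A signal $x_0$ with $\|x_0\|_0\le N$ is observed as $y=Ax_0+w$, where $\|w\|_2\le\epsilon$. For a tolerance $\sigma\ge\epsilon$ and an exponent $0<q\le1$, the noise-aware $\ell_q$ model is
\begin{equation}\label{Pq}
(P_{q,\sigma}):\quad\min_x\ \|x\|_q\quad\text{s.t.}\quad\|y-Ax\|_2\le\sigma .
\end{equation}
By a solution we always mean a global one. The best recovery constant of the model on $A$ is
\begin{equation}\label{Kq}
K_q=K_q(A,N)=\sup\ \|x^*-x_0\|_2/\sigma ,
\end{equation}
where the supremum runs over $\sigma>0$, $\|x_0\|_0\le N$, $\|w\|_2\le\sigma$, and all solutions $x^*$ of \eqref{Pq}.

In terms of the mutual coherence $M=\max_{i\ne j}|A_i^TA_j|$, the following is known about the error $e=x^*-x_0$.\\
1. Donoho, Elad and Temlyakov \cite{DET} proved for $q=1$ and $N<(1+1/M)/4$ that
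\begin{equation}\label{DETb}
\|e\|_2^2\le\frac{(\epsilon+\sigma)^2}{1-M(4N-1)} .
\end{equation}
Cai, Wang and Xu \cite{CWX} showed that $K_1$ is finite on the larger range $M<1/(2N-1)$, and that this range is sharp.\\
2. Dong, Yang and Dai \cite{DYD} considered $q<1$ and a number $\gamma$ with $(\gamma N)^{1/q-1}\|e\|_1\le\|e\|_q$. They obtained
\begin{equation}\label{DYDb}
\|e\|_2^2\le\frac{(\epsilon+\sigma)^2}{1-M(4^{1/q}\gamma^{2-2/q}N-1)}
\end{equation}
whenever the denominator is positive. For $\gamma>2$ this is smaller than \eqref{DETb}, which they read as an advantage of the non-convex model.

The last comparison is between two upper bounds. It raises the question of whether $K_q\le K_1$ holds for the true constants, at least up to a fixed factor. There are good reasons to expect so. Gribonval and Nielsen \cite{GN} showed that if noiseless $\ell_1$ minimization recovers all $N$-sparse signals, then so does $\ell_q$ minimization, and in that case $K_q$ is finite \cite{ACP}. Liu, Jin and Gu \cite{LJG} compared the robustness of different penalties and estimated a constant that covers every feasible $x$ with $\|x\|_q\le\|x_0\|_q$. Moreover, any $\ell_1$ bound that uses only feasibility and the cone condition $\|e_{\cS^c}\|_1\le\|e_{\cS}\|_1$, $\#\cS\le N$, holds unchanged for $q<1$.

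The earlier evidence against the $\ell_q$ model is of a different kind. Wang, Xu and Tang \cite{WXT} exhibit noiseless signals on a fixed support that $\ell_1$ recovers and $\ell_q$ does not. Zheng et al.\ \cite{ZMW} study penalized least squares with Gaussian matrices and find, partly by the replica method, that $q=1$ is best at large noise. We know of no earlier dimension-free bound on $K_q$ in terms of $K_1$, and of no example in which $K_q/K_1$ is unbounded.

Our contribution is the optimal relation between the two constants. For $0<q<1$ we prove
\begin{align}
K_q&\le 2K_1+\frac{4q}{1-q}K_1^3 &&\text{for every dictionary},\label{cube}\\
K_q&\le 2K_1+\frac{20q}{1-q}K_1^2 &&\text{if } M<1/(2N-1).\label{square}
\end{align}
We then construct dictionaries which show that, as $K_1\to\infty$ with $N$ free, neither the exponents nor the factor $q/(1-q)$ can be improved. To describe the role of $N$, put
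\begin{equation}\label{Phi}
\Phi=\Phi_q(K,N)=\min\{K^2,\ N^{1-q/2}K^q\}.
\end{equation}
For $N\ge4$ and $K\ge32$, the largest $K_q$ compatible with $K_1\le K$ has order $K\Phi$ in general, and order $K+\Phi$ when $M<1/(2N-1)$. The constants in these orders depend only on $q$.

Section II collects the lemmas behind the upper bounds. Section III proves these bounds, builds the matching examples and examines the parameter $\gamma$. Section IV gives closing remarks.

\section{Some basic lemmas}
We use the inequality $|a+b|^q\le|a|^q+|b|^q$ without comment. We also need a second-order estimate.
\begin{lemma}\label{taylor}
For $0<q<1$ and $t\in\mathbb R$, we have $|1+t|^q\ge1+qt-t^2$.
\end{lemma}
\begin{pf}
If $t>-1$, then $(1+t)^{1-q}\le1+(1-q)t$, so
\[
(1+t)^q\ge(1+t)\bigl(1-(1-q)t\bigr)=1+qt-(1-q)t^2 .
\]
If $t\le-1$, the product in the middle is nonpositive.
\end{pf}

The next lemma records, by standard arguments, what stability and incoherence say about a dictionary.
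\begin{lemma}\label{nec}
(a) If $0<q\le1$ and $K_q<\infty$, then $\|v\|_2\le K_q\|Av\|_2$ whenever $\|v\|_0\le2N$. In particular $K_q\ge1$.\\
(b) The inequality
\begin{equation}\label{gap}
\|e_{\cS}\|_1-\|e_{\cS^c}\|_1\le B\sqrt N\,\|Ae\|_2,\qquad e\in\mathbb R^n,\ \#\cS\le N,
\end{equation}
holds with $B=K_1/2$ if $K_1<\infty$, and with $B=\sqrt6$ if $M<1/(2N-1)$.
\end{lemma}
\begin{pf}
(a) Write $v=x-x'$ with $x,x'$ both $N$-sparse. Take $y=A(x+x')/2$ and any $\sigma>\|Av\|_2/2$. A solution of \eqref{Pq} lies within $K_q\sigma$ of both $x$ and $x'$, so $\|v\|_2\le2K_q\sigma$.

(b) Take $x_0=-e_{\cS}$, $w=Ae/2$ and any $\sigma>\|Ae\|_2/2$. The vector $e_{\cS^c}$ is feasible, so an $\ell_1$ solution satisfies
\[
\|e_{\cS^c}\|_1\ge\|x^*\|_1\ge\|x^*_{\cS}\|_1\ge\|e_{\cS}\|_1-\sqrt NK_1\sigma .
\]
This gives $B=K_1/2$. Now let $M<1/(2N-1)$, and let $s$ be the sign vector of $e_{\cS}$. Then
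\[
\langle As,Ae\rangle\ge\bigl(1-(N-1)M\bigr)\|e_{\cS}\|_1-NM\|e_{\cS^c}\|_1
\ge\bigl(1-(N-1)M\bigr)\bigl(\|e_{\cS}\|_1-\|e_{\cS^c}\|_1\bigr).
\]
Since $(N-1)M\le1/2$ and $\|As\|_2^2\le3N/2$, we obtain $B=\sqrt6$.
\end{pf}

We now pass from sparse vectors to arbitrary ones. Oliveira \cite{Oli} and Lecu\'e and Mendelson \cite[Lemma 2.7]{LM} do this by Maurey's sampling method, at a cost of order $\|e\|_1^2/N$. We need a cost that vanishes on $2N$-sparse vectors, and we get it from the pipage rounding of Ageev and Sviridenko \cite{AS}.
\begin{lemma}\label{round}
Suppose that $\|v\|_2\le K\|Av\|_2$ whenever $\|v\|_0\le2N$. Let numbers $\pi_i\in(0,1]$ be given on the support of $e$, with $\sum_i\pi_i\le2N$. Then
\[
\|e\|_2^2\le K^2\Bigl(\|Ae\|_2^2+2\sum_ie_i^2(1/\pi_i-1)\Bigr).
\]
\end{lemma}
\begin{pf}
Put $v_i=e_i/\pi_i$, and for $\xi_i\in[0,1]$ define
\[
H(\xi)=\Bigl\|\sum_i\xi_iv_iA_i\Bigr\|_2^2+2\sum_i\xi_i(1-\xi_i)v_i^2-K^{-2}\sum_i\xi_iv_i^2 .
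\]
The function $H$ is concave in each coordinate. It is also concave along any line on which only $\xi_i,\xi_j$ vary with $\xi_i+\xi_j$ fixed, because $\|v_iA_i-v_jA_j\|_2^2\le2v_i^2+2v_j^2$.

Start at $\xi=\pi$. While two coordinates are fractional, move along such a line, without increasing $H$, until one of them is $0$ or $1$. If one fractional coordinate remains, round it in a direction that does not increase $H$. The result is a $0$--$1$ vector with at most $\lceil\sum_i\pi_i\rceil\le2N$ ones, and there $H\ge0$ by hypothesis. Hence $H(\pi)\ge0$. The claim follows, since $\sum_i\pi_iv_i^2\ge\|e\|_2^2$.
\end{pf}

The last lemma says that a vector in the $\ell_q$ cone is nearly $2N$-sparse unless it satisfies the $\ell_1$ cone condition with room to spare. Related decompositions into sparse vectors appear in \cite{CZ,ZL}.
\begin{lemma}\label{cone}
Let $0<q<1$, and let $t_1\ge t_2\ge\cdots$ be a finite list of more than $2N$ positive numbers with $t_N=1$ and $\sum_{i>N}t_i^q\le\sum_{i\le N}t_i^q$. Put
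\[
G=\frac1{1-q}\Bigl(\sum_{i\le N}t_i-\sum_{i>N}t_i\Bigr).
\]
Then $G\ge0$, and the following hold.\\
(a) There are $\pi_i\in(0,1]$ with $\sum_i\pi_i\le2N$ and $\sum_it_i^2(1/\pi_i-1)\le2qG\|t\|_2/\sqrt N$.\\
(b) $\sum_{i>2N}t_i^q\le3G$.\\
(c) $\|t\|_2\le\sqrt{2N}+2G$.
\end{lemma}
\begin{pf}
For $i>N$ let $p_i=(t_i^q-qt_i)/(1-q)$, so that $t_i\le t_i^q\le p_i\le1$. The difference $p_i-t_i=(t_i^q-t_i)/(1-q)$ is at least $t_i\ln(1/t_i)$ and at least $t_i^q(1-t_i)$. Also $1-p_i\le1-t_i^q\le q\ln(1/t_i)$. Therefore
\begin{equation}\label{pt}
t_i(1-p_i)\le q(p_i-t_i),\qquad t_i^q(1-t_i)\le p_i-t_i .
\end{equation}
Inserting $t_i^q\le1-q+qt_i$ for $i\le N$ into the hypothesis gives the two equivalent inequalities
\begin{equation}\label{budget}
\sum_{i>N}p_i\le N+qG,\qquad\sum_{i\le N}(t_i-1)+\sum_{i>N}(p_i-t_i)\le G .
\end{equation}
All terms on the left of the second one are nonnegative, so $G\ge0$.

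(a) Take $\pi_i=1$ for $i\le N$ and $\pi_i=p_iN/(N+qG)$ for $i>N$. By \eqref{pt}, \eqref{budget} and $t_i\le p_i$,
\[
\sum_it_i^2(1/\pi_i-1)=\sum_{i>N}\frac{t_i^2(1-p_i)}{p_i}+\frac{qG}N\sum_{i>N}\frac{t_i^2}{p_i}
\le qG\Bigl(1+\frac1N\sum_{i>N}t_i\Bigr).
\]
Both terms in the last bracket are at most $N^{-1}\sum_{i\le N}t_i\le\|t\|_2/\sqrt N$.

(b) If $t_{2N+1}\le1/2$, then $t_i^q\le2(p_i-t_i)$ for $i>2N$, and the sum is at most $2G$. Otherwise $1-p_i\le2q(p_i-t_i)$ for $N<i\le2N$. Then \eqref{budget} gives
\[
\sum_{i>2N}t_i^q\le\sum_{i>2N}p_i\le qG+\sum_{N<i\le2N}(1-p_i)\le3qG .
\]

(c) By \eqref{budget}, the vector with entries $\min\{t_i,1\}$ has squared norm at most $2N+G$ and lies within distance $G$ of $t$. Finally, $\sqrt{2N+G}\le\sqrt{2N}+G$.
\end{pf}

\section{Main results and the analysis}
We prove the upper bound first and the matching lower bound second. After that we discuss what they mean for \eqref{DYDb}.

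\subsection{Main results}
\begin{theorem}\label{upper}
Let $0<q<1$ and $K_1(A,N)\le K<\infty$. Put $B=K/2$; if $M<1/(2N-1)$, one may put $B=\sqrt6$ instead. If $\|x_0\|_0\le N$ and $\|w\|_2\le\epsilon\le\sigma$, then every solution $x^*$ of \eqref{Pq} satisfies
\begin{align}
\|x^*-x_0\|_2&\le\Bigl(K+\frac{4q}{1-q}BK^2\Bigr)(\epsilon+\sigma),\label{up1}\\
\|x^*-x_0\|_2&\le\Bigl(2K+\frac{19}{1-q}B\,\Phi_q(K,N)\Bigr)(\epsilon+\sigma).\label{up2}
\end{align}
In particular, \eqref{cube} and \eqref{square} hold.
\end{theorem}
\begin{pf}
Let $e=x^*-x_0$ and $a=\|Ae\|_2\le\epsilon+\sigma$. We prove both bounds with $a$ in place of $\epsilon+\sigma$. By Lemma \ref{nec}(a) we may assume $\|e\|_0>2N$.

Since $\|x_0+e\|_q\le\|x_0\|_q$, the support of $x_0$ carries at least half of $\|e\|_q^q$. The same is then true of the $N$ largest entries of $e$. After rescaling $e$, its sorted nonzero magnitudes $t_i$ satisfy the hypotheses of Lemma \ref{cone}, and \eqref{gap} gives
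\begin{equation}\label{Ga}
G\le\frac{B\sqrt N}{1-q}\,a .
\end{equation}
Lemmas \ref{nec}(a), \ref{round} and \ref{cone}(a) now yield
\[
\|e\|_2^2\le K^2a^2+\frac{4q}{1-q}BK^2a\|e\|_2 ,
\]
which implies \eqref{up1}.

If $K^2\le N$, then $\Phi=K^2$ and \eqref{up2} follows from \eqref{up1}. Let $K^2>N$, so that $\Phi=N\Psi$ with $\Psi=(K/\sqrt N)^q\ge1$. Put $r=\sum_{i>2N}t_i$. Applying Lemma \ref{nec}(a) to the $2N$ largest entries of $e$ gives
\[
\|e\|_2\le K(a+r)+r\le Ka+2Kr .
\]
If $\|e\|_2\le2Ka$, we are done. Otherwise $4Kr\ge\|e\|_2\ge\sqrt N$. Since $r^q\le3G$ by Lemma \ref{cone}(b), this forces $1\le12\Psi G$. Lemma \ref{cone}(c) then gives $\|e\|_2\le19\sqrt N\Psi G$, and \eqref{Ga} completes the proof.
\end{pf}

We turn to the examples. Each has a single null direction $h$, along which a flat $N$-sparse signal has a second representation of slightly larger cost. The noise is chosen so that the second representation absorbs it at no extra cost. A point near the signal can absorb it only by creating many small entries. These are cheap in $\ell_1$ but expensive in $\ell_q$, so the $\ell_q$ solution jumps along $h$.

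The parameters are integers $N\ge4$ and $1\le k\le N$, and reals $L\ge1$, $19/20\le b\le1$ and $0<\alpha\le b$. We require
\begin{equation}\label{adm}
N(1-b)<k\alpha^2\Bigl(1-\frac1{2N}\Bigr),\qquad\text{and either } k=1\text{ or }\alpha=b=1 .
\end{equation}
Split $n=2N+k$ coordinates into blocks $\cS,\cT,\cR$ of sizes $N,N,k$. With $\one$ denoting an all-ones vector, set
\[
h=(\one,\ b\one,\ \alpha\one),\qquad\kappa=\frac{\sqrt{N/k}}\alpha,\qquad
\mu=\frac1L\sqrt{\frac{1+b}{4N-2}},\qquad\nu=\frac{k\alpha^2}{4N^2},\qquad\omega=\mu^2+\nu .
\]
In $\mathbb R^N$, let $\Pi_1$ be the orthogonal projector onto the span of $\zeta=(\cos(2\pi j/N))_j$ and $(\sin(2\pi j/N))_j$. Let $\Pi_2=I-\Pi_1-\one\one^T/N$ and $W=\Pi_2+L^{-1}\Pi_1$. We have $\|\zeta\|_2^2=N/2$, and all diagonal entries of $\Pi_1$ equal $2/N$. So each column of $W$ has squared norm $\rho=(N-3+2L^{-2})/N\in[1/4,1]$. Put
\[
\beta_{\cS}=\sqrt{(1-\omega)/\rho},\qquad\beta_{\cT}=\sqrt{(1-\omega/b^2)/\rho}.
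\]
From $4/9\le N\mu^2L^2\le4/7$ and $N\nu\le1/4$ we get
\begin{equation}\label{sizes}
2/3\le\sqrt N\mu L\le4/5,\qquad\omega/b^2\le1/N,\qquad3/4\le\beta_{\cS}^2,\beta_{\cT}^2\le4 .
\end{equation}
Let $\bar x_{\cS}$ and $\bar x_{\cT}$ be the means of $x$ on the first two blocks, and put
\[
c(x)=\tfrac12(\bar x_{\cS}+\bar x_{\cT}/b),\qquad\Delta(x)=\bar x_{\cS}-\bar x_{\cT}/b .
\]
The dictionary is defined by
\begin{equation}\label{dict}
Ax=\bigl(\beta_{\cS}Wx_{\cS},\ \ \beta_{\cT}Wx_{\cT},\ \ N\mu\,\Delta(x),\ \ x_{\cR}-\alpha c(x)\one\bigr).
\end{equation}

\begin{lemma}\label{struct}
The dictionary \eqref{dict} has unit columns, and $Ah=0$. If $L=1$, then $M<1/(2N-1)$. For every $e$, the vector $f=e-c(e)h$ can be written as $f=u+z$ with $u_{\cR}=0$ and
\begin{equation}\label{dec}
\|f\|_2\le2L\|Ae\|_2,\qquad\|z\|_2\le2\|Ae\|_2,\qquad\|u\|_\infty\le2L\|Ae\|_2/\sqrt N .
\end{equation}
\end{lemma}
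\begin{pf}
The columns indexed by $\cS$ and $\cT$ are, respectively,
\[
\Bigl(\beta_{\cS}W_i,\ 0,\ \mu,\ -\frac\alpha{2N}\one\Bigr),\qquad
\Bigl(0,\ \beta_{\cT}W_i,\ -\frac\mu b,\ -\frac\alpha{2Nb}\one\Bigr).
\]
Those indexed by $\cR$ are the coordinate vectors of the last block. All have unit norm. Since $W\one=0$, $\Delta(h)=0$ and $c(h)=1$, we have $Ah=0$.

Let $L=1$, so that $W=I-\one\one^T/N$. Condition \eqref{adm} says that $\nu>(1-b)/(4N-2)$. Hence $\omega>1/(2N-1)$ and $0<\mu^2-\nu<b/(2N-1)$. The inner products of distinct columns within $\cS$, within $\cT$, and between $\cS$ and $\cT$ are
\[
\frac{N\omega-1}{N-1},\qquad\frac{N\omega/b^2-1}{N-1},\qquad-\frac{\mu^2-\nu}b .
\]
All three lie in $(-1/(2N-1),0]$. The remaining inner products have modulus at most $\alpha/(2Nb)\le1/(2N)$.

For the decomposition, write $c=c(e)$ and $\Delta=\Delta(e)$. Then $\bar e_{\cS}=c+\Delta/2$ and $\bar e_{\cT}=b(c-\Delta/2)$, so $f$ is the sum of the orthogonal vectors
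\[
u=\bigl(\Pi_1e_{\cS}+\tfrac\Delta2\one,\ \Pi_1e_{\cT}-\tfrac{b\Delta}2\one,\ 0\bigr),\qquad
z=\bigl(\Pi_2e_{\cS},\ \Pi_2e_{\cT},\ e_{\cR}-\alpha c\one\bigr).
\]
By \eqref{sizes} and \eqref{dict}, $\|Ae\|_2^2\ge\frac34(\|z\|_2^2+L^{-2}\|u\|_2^2)$. The first two blocks of $u$ lie in the range of the projector $I-\Pi_2$, whose diagonal entries equal $3/N$. Thus $\|u\|_\infty\le\sqrt{3/N}\,\|u\|_2$, and \eqref{dec} follows.
\end{pf}

The $\ell_1$ model is stable on this dictionary for all signals and all noise.
\begin{lemma}\label{l1}
For the dictionary \eqref{dict}, $K_1\le16(L+\kappa)$. Moreover $K_q\ge\kappa$ for all $0<q\le1$.
\end{lemma}
\begin{pf}
Let $x^*$ be an $\ell_1$ solution, $e=x^*-x_0$ and $a=\|Ae\|_2\le2\sigma$. Changing all signs if necessary, assume $c=c(e)\ge0$. The points $x^*-th$ are feasible, so the right derivative of $\|x^*-th\|_1$ at $t=0$ is nonnegative. This means that $\sum_{i:\,x_i^*\le0}h_i\ge\|h\|_1/2$.

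Let $J$ be the set of $i$ with $(x_0)_i=0$ and $e_i\le0$. Since $h_i\le1$ and $\|x_0\|_0\le N$,
\[
\sum_{i\in J}h_i\ge\frac{\|h\|_1}2-N=\frac{k\alpha-N(1-b)}2>0 .
\]
Under either alternative in \eqref{adm}, this gives $\#J\ge k/2$. By \eqref{dec}, some $i\in J$ has $|z_i|\le2a\sqrt{2/k}$. For this index $ch_i\le|u_i|+|z_i|$, because $e_i\le0$. We always have $h_i\ge\alpha$, and $h_i\ge b$ if $u_i\ne0$. Therefore
\[
c\le\frac{2La}{b\sqrt N}+\frac{2\sqrt2\,a}{\alpha\sqrt k}\le\frac{3(L+\kappa)a}{\sqrt N}.
\]
As $\|h\|_2\le\sqrt{3N}$, we conclude that $\|e\|_2\le c\|h\|_2+\|f\|_2\le8(L+\kappa)a$.

For the second claim, apply Lemma \ref{nec}(a) to $v=(\one,b\one,0)$. It has $\|v\|_2\ge\sqrt N$ and $\|Av\|_2=\alpha\sqrt k$.
\end{pf}

The error of the $\ell_q$ model is governed by the extra cost of the second representation,
\[
d=Nb^q+k\alpha^q-N\ \ge\ k\alpha-N(1-b)\ >\ 0 .
\]
\begin{lemma}\label{jump}
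For $0<q<1$ and $0<\vartheta\le1$ there is $\delta=\delta(q,\vartheta)>0$ with the following property. Suppose that the dictionary \eqref{dict} has $d/N\le\delta$ and $1-b\le\delta$, and let $x_0=(\one,0,0)$. Then there are $\sigma>0$ and $w$ with $\|w\|_2=\vartheta\sigma$ such that every solution $x^*$ of \eqref{Pq} satisfies $|c(x^*-x_0)|>1/2$ and
\begin{equation}\label{low}
\|x^*-x_0\|_2\ge\frac{q\vartheta^2}{16}\cdot\frac{LN}d\,\sigma .
\end{equation}
\end{lemma}
\begin{pf}
Put
\[
\tau=\frac{8d}{q\vartheta^2N},\qquad\Lambda=\frac{22}{\vartheta^2},\qquad\eta=\frac12\Lambda^{-1/(1-q)}\le\frac1{44}.
\]
Choose $\delta$, depending only on $q$ and $\vartheta$, so small that the hypotheses imply
\begin{equation}\label{small}
\tau\le\frac14,\qquad1-b\le\frac{\vartheta^2}8,\qquad2(4\tau)^q+1-b\le\eta(2^{1-q}-1),\qquad
\Bigl(18+\frac{32\Lambda}\eta\Bigr)\tau<\frac{q\vartheta^2}8 .
\end{equation}
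Let $\sigma=\tau N\mu$ and $w=A(0,s\zeta,0)=(0,\beta_{\cT}s\zeta/L,0,0)$, where $s>0$ is chosen so that $\|w\|_2=\vartheta\sigma$. By \eqref{sizes}, $s\le2\tau$.

We first exhibit a cheap feasible point,
\[
\tilde x=\bigl(0,\ -(1-\tau)b\one+s\zeta,\ -(1-\tau/2)\alpha\one\bigr).
\]
It is feasible because $A\tilde x-y=(0,0,-\tau N\mu,0)$. Its entries on $\cT$ are negative, so their magnitudes have mean $(1-\tau)b$. By concavity and \eqref{small},
\begin{equation}\label{comp}
\frac{\|\tilde x\|_q^q}N\le b^q(1-q\tau)+\frac{k\alpha^q}N\le1+\frac dN-q\tau b\le1-q\tau\Bigl(1-\frac{\vartheta^2}4\Bigr).
\end{equation}

Next we show that every feasible $x=x_0+e$ with $|c(e)|\le1/2$ costs strictly more. Write $c=c(e)$, $\Delta=\Delta(e)$ and $e=ch+f$. Since $\|Ae\|_2\le2\sigma$, \eqref{sizes} and \eqref{dec} give, for any feasible point,
\begin{equation}\label{fsmall}
\|f\|_2\le4\tau\sqrt N .
\end{equation}

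{\bf Case 1:} $\eta\le|c|\le1/2$. By H\"older's inequality, $\sum_{i\in\cS\cup\cT}|f_i|^q\le2N(4\tau)^q$. Hence
\[
\frac{\|x\|_q^q}N\ge(1-|c|)^q+(b|c|)^q-2(4\tau)^q\ge1+(|c|^q-|c|)-(1-b)-2(4\tau)^q .
\]
Here $|c|^q-|c|\ge\eta(2^{1-q}-1)$. By \eqref{small} the right side is at least $1$, which exceeds \eqref{comp}.

{\bf Case 2:} $|c|<\eta$. Let $X=\|e_{\cT}\|_1/N$. In the residual $Ae-w$, keep only the third block and the component along $\zeta$ in the second block. Dividing by $N\mu$, we get from feasibility and \eqref{sizes}
\[
\Delta^2+(\vartheta\tau-Y)^2\le\tau^2,\qquad
Y=\frac{\beta_{\cT}\langle e_{\cT},\zeta\rangle}{LN\mu\|\zeta\|_2},\qquad|Y|\le\frac92X .
\]
Thus $|\Delta|\le\tau$ and $\Delta^2\le(1-\vartheta^2)\tau^2+9\tau X$. Since $3\sqrt{\tau X}\le\vartheta^2\tau/8+18X/\vartheta^2$,
\[
|\bar e_{\cS}|\le|\Delta|+\frac Xb\le\Bigl(1-\frac{3\vartheta^2}8\Bigr)\tau+\frac{20X}{\vartheta^2}.
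\]
The number $|\bar e_{\cT}|/b=|c-\Delta/2|$ is at most $1/2$ and at most $2X$. So $\bar e_{\cS}^{\,2}\le2\Delta^2+2(\bar e_{\cT}/b)^2\le2\tau^2+2X$, and
\[
\|e_{\cS}\|_2^2/N\le\bar e_{\cS}^{\,2}+\|f\|_2^2/N\le2X+18\tau^2 .
\]
Lemma \ref{taylor} now gives
\begin{equation}\label{onS}
\frac{\|x_{\cS}\|_q^q}N\ge1-q\tau\Bigl(1-\frac{3\vartheta^2}8\Bigr)-\Lambda X-18\tau^2 .
\end{equation}
Let $j\in\cT$, so that $x_j=e_j$. If $|e_j|\le2\eta$, then $|e_j|^q\ge\Lambda|e_j|$ by the choice of $\eta$. Otherwise $|f_j|\ge|e_j|/2>\eta$, and so $|e_j|\le2f_j^2/\eta$. In both cases $|e_j|^q\ge\Lambda|e_j|-2\Lambda f_j^2/\eta$. Summing and using \eqref{fsmall},
\begin{equation}\label{onT}
\frac{\|x_{\cT}\|_q^q}N\ge\Lambda X-\frac{32\Lambda}\eta\tau^2 .
\end{equation}
By the last condition in \eqref{small}, the sum of \eqref{onS} and \eqref{onT} exceeds \eqref{comp}.

Every solution therefore has $|c(e)|>1/2$. The definition of $c$ gives $\|e\|_2\ge\sqrt N|c(e)|$, and \eqref{sizes} gives $\sigma\le\tau\sqrt N/L$. Hence $\|e\|_2/\sigma\ge L/(2\tau)$, which is \eqref{low}.
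\end{pf}

We can now state the optimal relation. Let $F_q(K,N)$ be the supremum of $K_q(A,N)$ over all dictionaries, of any size, with unit columns and $K_1(A,N)\le K$. Let $F_q^{\rm inc}(K,N)$ be the same supremum under the further condition $M<1/(2N-1)$. We write $\asymp_q$ for equality up to positive factors that depend only on $q$.
\begin{theorem}\label{main}
Let $0<q<1$.\\
(a) For all $N\ge4$ and $K\ge32$,
\[
F_q(K,N)\asymp_qK\,\Phi_q(K,N),\qquad F_q^{\rm inc}(K,N)\asymp_qK+\Phi_q(K,N).
\]
(b) For all $K$ that are sufficiently large in terms of $q$,
\[
2^{-22}\le\frac{1-q}q\cdot\frac{\sup_NF_q(K,N)}{K^3}\le5,\qquad
2^{-17}\le\frac{1-q}q\cdot\frac{\sup_NF_q^{\rm inc}(K,N)}{K^2}\le21 .
\]
\end{theorem}
\begin{pf}
The upper bounds follow from Theorem \ref{upper} and $\Phi\ge1$. For the lower bounds put $\kappa_0=K/32\ge1$. We use \eqref{dict} with $L=\kappa_0$ for $F_q$ and with $L=1$ for $F_q^{\rm inc}$. The other parameters will satisfy $\kappa\le\kappa_0$. By Lemmas \ref{struct} and \ref{l1}, the dictionary then belongs to the class in question.

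(a) If $\kappa_0^2\le N$, take $\alpha=b=1$ and $k=\lceil N/\kappa_0^2\rceil$. Then $\kappa_0/\sqrt2\le\kappa\le\kappa_0$ and $N/d=\kappa^2$. If $\kappa_0^2>N$, take $k=b=1$ and $\alpha=\sqrt N/\kappa_0$. Then $\kappa=\kappa_0$ and $N/d=N^{1-q/2}\kappa_0^q$. In both cases \eqref{adm} holds and $N/d\ge\Phi/2048$.

Let $\delta=\delta(q,1)$. If $d/N\le\delta$, Lemma \ref{jump} gives $K_q\ge qLN/(16d)$. If $d/N>\delta$, Lemma \ref{l1} gives $K_q\ge\kappa\ge L/\sqrt2\ge\delta LN/(\sqrt2\,d)$. We also have $K_q\ge\kappa\ge K/46$. So $K_q$ is at least a constant depending on $q$ times $K+L\Phi$, as required.

(b) Take $N=\lfloor\kappa_0^2/2\rfloor$, $k=1$ and $\alpha=b=1-q/N$. For large $K$ we have $N\ge\max\{4,\kappa_0^2/4\}$, $b\ge19/20$ and $\kappa=\sqrt N/b\le\kappa_0$. Condition \eqref{adm} reads $q<b^2(1-1/(2N))$, which also holds for large $K$. Moreover
\[
d=(N+1)b^q-N\le(N+1)(1-q^2/N)-N\le1-q^2\le2(1-q).
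\]
Both $d/N$ and $1-b$ tend to $0$ as $K\to\infty$. Lemma \ref{jump} with $\vartheta=1$ therefore applies, and it gives $K_q\ge\frac q{1-q}L\kappa_0^2/128$.
\end{pf}

\subsection{On the parameter $\gamma$ and the scope of the examples}
Theorem \ref{main} describes two different behaviors of the ratio $K_q/K_1$ for fixed $q$.

{\bf Case 1:} general dictionaries. For fixed $N\ge4$ and large $K$, $F_q$ has order $K^{1+q}$. The ratio is thus unbounded already for $N=4$ and $n=9$.

{\bf Case 2:} $M<1/(2N-1)$. Since $\Phi/K\le\sqrt N$, the ratio is at most of order $\sqrt N$. This order is reached when $K_1$ is of order $\sqrt N$.

One might hope that the condition $\gamma>2$ of \cite{DYD} excludes such examples. The next result shows that it does not. Let $\gamma(e)$ be the largest admissible $\gamma$, given by $(\gamma(e)N)^{1/q-1}=\|e\|_q/\|e\|_1$.
\begin{proposition}\label{gam}
Let $0<q<1$, and let $N$ be large in terms of $q$. The dictionary \eqref{dict} with $k=\alpha=b=L=1$ has $M<1/(2N-1)$ and $K_1\le32\sqrt N$. For the data of Lemma \ref{jump} with $\vartheta=1$, the error $e$ of every $\ell_q$ solution satisfies $\|e\|_2\ge qN\sigma/16$ and $\gamma(e)>2$.
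\end{proposition}
\begin{pf}
Here $d=1$, $n=2N+1$ and $\tau=8/(qN)$. By Lemmas \ref{struct}--\ref{jump}, only the claim on $\gamma$ needs proof. We have $e=c\one+f$ with $|c|>1/2$, and $\|f\|_2^2\le8\tau^2n$ by \eqref{fsmall}. Hence $\chi=\|e\|_1/n\ge1/2-3\tau\ge1/4$ for large $N$. The numbers $t_i=|e_i|/\chi-1$ sum to zero, and
\[
\sum_it_i^2\le\chi^{-2}\sum_i(|e_i|-|c|)^2\le128\tau^2n .
\]
Lemma \ref{taylor} gives $\|e\|_q^q\ge n\chi^q(1-128\tau^2)$. Therefore
\[
\gamma(e)\ge\Bigl(2+\frac1N\Bigr)(1-128\tau^2)^{1/(1-q)}=2+\frac1N-O_q(N^{-2}),
\]
which exceeds $2$ for large $N$.
\end{pf}

There is no conflict with \eqref{DYDb}. In this example $M\ge1/(2N)$ and $\gamma\le2+1/N$, so the denominator of \eqref{DYDb} is negative for large $N$. The example shows that, on the full range $M<1/(2N-1)$, the condition $\gamma>2$ gives no constant-factor comparison with the $\ell_1$ model.

The loss does not require the noise to reach the tolerance. By Lemma \ref{jump}, a fixed ratio $\epsilon/\sigma=\vartheta$ changes only the threshold $\delta$ and the factor $\vartheta^2$. Nor does it require large noise, since $\sigma\le\tau\|Ax_0\|_2$ in that lemma.

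The examples can also be made highly overcomplete. The dictionary \eqref{dict} has rank $n-1$ and $w$ lies in its range, so it may be written with $n-1$ rows. For $m\ll n$, take its direct sum with a highly redundant dictionary $A'$ of coherence at most $1/(10N)$. Let $(e,e')$ be the error of an $\ell_1$ solution. The proof of Lemma \ref{l1} bounds $e$ as before. The cone condition gives $\|e'\|_1\le\sqrt N(2\|e'\|_2+\|e\|_2)$, and so
\[
4\sigma^2\ge\|A'e'\|_2^2\ge\|e'\|_2^2-\frac{\|e'\|_1^2}{10N}\ge\frac{\|e'\|_2^2-\|e\|_2^2}2 .
\]
Thus $K_1\le24(L+\kappa)$ for the direct sum. Lemma \ref{jump} is unchanged, because every solution vanishes on the new columns when the new measurements are zero.

\section{Conclusion}
We have found the optimal order of the worst-case error of the noise-aware $\ell_q$ model in terms of that of the $\ell_1$ model, for exactly sparse signals and dictionaries with unit columns. When the sparsity is unrestricted, passing from $q=1$ to a fixed $q<1$ can cube the recovery constant, and it can square it under the condition $M<1/(2N-1)$. Up to constant factors, it can do no worse. The noiseless ordering of the two models thus has only a polynomial counterpart in the presence of noise.

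The lower bounds use specially built dictionaries and adversarial noise, and the numerical constants have not been optimized. We leave open the analogous comparison for random noise, and the optimal relation between $K_q$ and $K_p$ for $0<q<p<1$.

\end{document}
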